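# POLYNOMIAL INTEGER PROGRAMMING OVER A BOX IN FIXED DIMENSION: OPTIMAL CONVEX COVERS AND FASTER ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polynomial integer program over the box $[0,N]^n$, with $n\ge2$ fixed, can be solved by searching about $N^{n-1}$ lines. We give a deterministic subdivision algorithm which lowers the exponent to $n(n-1)/(n+1)$, for any degree and any number of constraints. Here and below, factors polynomial in the dense input length are ignored. Optimality is certified by continuous bounds on $N^{n(n-1)/(n+1)}$ polytopes. Some quartic problems need this many convex subregions, and the same problems need about $N^{n-1}$ boxes. Nonconvex subregions do better in high dimension: for every $k$ and every sufficiently large fixed $n$, we attain the exponent $n-k$, again for all degrees.

*Key words:* Integer programming, Global optimization, Branch-and-Bound, Lattice points, Determinant method.

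## 1. Introduction

Integer programming with polynomial constraints is undecidable (Jeroslow [1973]), so the variables are usually confined to a box. Zhang, Gao and Zhu [1999] converted the bounded problem into a continuous global minimization problem and solved it by interval Branch-and-Bound. They proved finite termination and reported good node counts on four examples. This leaves a basic question. How many continuous subproblems does a nonlinear integer program need, and how far below enumeration can an exact method go?

Let the number $n$ of variables be fixed. Polynomial algorithms exist for linear problems (Lenstra [1983]) and convex problems (Khachiyan and Porkolab [2000]). They also exist for quadratic and cubic objectives over polytopes (Ari and Hildebrand [2026]; see also Ari, Del Pia and Hildebrand [2026]). A quartic objective in two variables is already NP-hard, although nonnegative polynomials can be maximized approximately (De Loera et al. [2006]). For the general problem over $[0,N]^n$, one can fix $n-1$ variables and solve about $N^{n-1}$ univariate problems. We know of no smaller exponent proved for this problem when $n\ge3$.

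This paper proves three results for fixed $n\ge2$. Running times are stated up to a factor polynomial in the length of the densely encoded input.

1. Every polynomial integer program over $[0,N]^n$ can be solved in time $N^{n(n-1)/(n+1)}$, for example $N^{3/2}$ when $n=3$. No convexity, curvature or nonsingularity is assumed.
2. For fixed degree at least four and a fixed number of constraints, the worst-case number of convex subregions needed to prove optimality by continuous bounds has exactly the order $N^{n(n-1)/(n+1)}$. For boxes the order is $N^{n-1}$.
3. For each $k$, time $N^{n-k}$ suffices once $n$ exceeds a threshold depending on $k$ alone. The proof reduces a system of arbitrary degree to about $N^\varepsilon$ systems of bounded degree.

The exponent $n(n-1)/(n+1)$ is that of the bound of Andrews [1963] on the number of vertices of a convex lattice polytope, which is sharp for balls (Bárány and Larman [1998]). Our covering theorem is a nonconvex counterpart of that bound. Its planar exponent $2/3$ is familiar from special problems such as factoring (Lehman [1974]).

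The closest algorithmic work is Elkies [2000]. He encloses small pieces of a manifold in thin parallelepipeds and applies lattice reduction, also after a lift by monomials. We use both ideas. His estimates beyond curves are heuristic, because a piece may contain many lattice points in one hyperplane. He notes that an induction on the dimension would need more uniform bounds. Our estimates are uniform, and such an induction is carried out in Sections 3 and 6. Section 6 also uses the determinant method of Bombieri and Pila [1989] and Pila and Wilkie [2006], and the tabulation idea of Arlazarov et al. [1970]. The results are theoretical, and no numerical experiments are reported.

## 2. A Hypersurface in a Box

For a set $K$, denote by $K_I$ its set of integer points. Input polynomials have integer coefficients and are given densely, by listing all coefficients in binary. The input length is $\ell\ge2$. The letter $c$ denotes positive constants, not always the same, which depend only on the dimension and on other parameters declared fixed.

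We use the following standard facts in a fixed number of variables.

**(F1)** A linear function can be optimized over the integer points of a rational polytope in polynomial time (Lenstra [1983]). Repeated calls give the affine hull of these points.

**(F2)** A family of $s$ polynomials of degree at most $d$ realizes at most $(2sd)^c$ sign conditions, and a set defined by their signs has at most $(2sd)^c$ connected components. In polynomial time one can eliminate quantifiers, describe the components, and find an algebraic point of a nonempty such set. The number and degrees of the output polynomials are at most $(2sd)^c$ (Basu, Pollack and Roy [2006]).

Let $k\ge2$ and $h\in\{1,1/2,1/4,\dots\}$. Divide $[0,1]^k$ into closed cubes of side $h$, called $h$-cubes. For such a cube $Q$, let $Q^*$ be the concentric open ball of radius $4\sqrt k\,h$. The first lemma is of a classical type (see Yomdin and Comte [2004]).

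**Lemma 2.1.** *Let $W\subset R^k$ be a closed semialgebraic set of dimension at most $e<k$. Suppose that its intersection with each affine subspace has at most $B$ components. Then $Q^*$ meets $W$ for at most $cBh^{-e}$ of the $h$-cubes $Q$.*

*Proof.* The projection of $W$ on any $e+1$ coordinates has measure zero. So we can translate the infinite grid of mesh $h$ in such a way that $W$ misses every face on which $e+1$ coordinates are constant. Each translated cube meets at most $c$ balls $Q^*$. It therefore suffices to count the translated cubes which meet $W$ and lie within a fixed distance of $[0,1]^k$.

In each such cube, take a face $F$ of least dimension that meets $W$, allowing the cube itself. The set $W\cap F$ is compact and lies in the relative interior of $F$. Hence it contains a whole component of $W\cap\operatorname{aff}F$. At most $e$ coordinates are constant on $F$, so at most $ch^{-e}$ affine hulls occur. Each has at most $B$ components, and each component lies in at most $2^k$ cubes. □

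Let $G\ne0$ be a polynomial of degree at most $d$, and let $Z$ be its real zero set. A *patch* of a cube $Q$ is a connected component of $Z\cap Q$. A *slab* is the closed region between two parallel hyperplanes. Denote by $w(C)$ the least width of a slab containing the patch $C$.

**Lemma 2.2.** *There is $B\le(2d)^c$ such that every $h$-cube has at most $B$ patches, all $h$-cubes together have at most $Bh^{1-k}$ patches, and these satisfy*

$$\sum_C w(C)\le Bh^{3-k}. \tag{2.1}$$

*Proof.* The first two claims follow from (F2) and Lemma 2.1.

For (2.1), we may assume that $G$ is square-free. Then $Z_0=\{x\in Z:\nabla G(x)=0\}$ has dimension at most $k-2$. The set $Z\setminus Z_0$ is a smooth hypersurface with unit normal $\nu=\nabla G/\|\nabla G\|$. For $1\le i\le k$ and $|t|\le1$, put

$$W_{i,t}=\{x\in Z:(\partial_iG)^2=t^2\|\nabla G\|^2\}=Z_0\cup\{\nu_i=\pm t\}.$$

For fixed $i$ and different values of $|t|$, the sets $W_{i,t}\setminus Z_0$ are disjoint. Only countably many can have interior points in $Z\setminus Z_0$. Thus $\dim W_{i,t}\le k-2$ for almost all $t$.

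Let $J_i(Q)$ be the set of $t\in[-1,1]$ for which $W_{i,t}$ meets $Q^*$. Let $\omega(Q)$ be the sum of the measures of $J_1(Q),\dots,J_k(Q)$. By Lemma 2.1,

$$\sum_Q\omega(Q)=\sum_{i=1}^k\int_{-1}^1\#\{Q:Q^*\cap W_{i,t}\ne\emptyset\}\,dt\le(2d)^ch^{2-k}.$$

So it remains to prove, for each patch $C$ of $Q$, that

$$w(C)\le8\sqrt k\,h\,\omega(Q). \tag{2.2}$$

Write $\omega=\omega(Q)$. Since $w(C)\le h$, we may assume that $\omega<1/2$. Then $Q^*$ misses $Z_0$, for otherwise every $J_i(Q)$ would be $[-1,1]$.

Take $p\in C$, and let $C^*$ be the component of $Z\cap Q^*$ containing $p$. Each $\nu_i(C^*)$ is an interval contained in $J_i(Q)$. Hence $\|\nu-\nu(p)\|\le\omega$ on $C^*$.

Choose orthonormal coordinates $(y,z)\in R^{k-1}\times R$ with $p=0$ and $\nu(p)=(0,1)$. The projection of $C^*$ to the $y$-space is a local diffeomorphism, and $|dz|\le2\omega\|dy\|$ along $C^*$. Put $\rho=2\sqrt k\,h$. For $\|y\|<\rho$, lift the segment from $0$ to $y$ to $C^*$, starting at $p$. The lift stays within distance $\sqrt2\rho<3\sqrt k\,h$ of $p$, hence in a compact subset of $C^*$. It therefore exists over the whole segment, and its endpoint $(y,\varphi(y))$ depends continuously on $y$. Moreover, $|\varphi|\le2\omega\rho$.

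By continuity and the implicit function theorem, the graph of $\varphi$ is closed and open in $Z\cap\{\|y\|<\rho\}$. The connected set $C$ lies in this intersection and contains $p$, so it lies in the graph. Thus $w(C)\le4\omega\rho$, which is (2.2). □

## 3. Slab Subdivision Algorithm

Call a polytope in $R^k$ *spanning* if its integer points affinely span $R^k$. If $F$ is the $j$-dimensional affine hull of some integer points, we use affine coordinates on $F$ in which $F_I=\mathbb Z^j$. Volume in these coordinates is denoted by $\operatorname{vol}_F$, and a point has volume one. Put

$$\theta_0=0,\qquad\theta_k=\frac{k-1}{k+1}\quad(k\ge1).$$

**Lemma 3.1.** *Let $K\subset R^k$ be a full-dimensional polytope.*

(i) *$K$ lies in a parallelepiped of volume at most $2^kk!\operatorname{vol}K$, whose vertices are integer combinations of vertices of $K$ with coefficients bounded by $k+1$.*

(ii) *If $K$ is spanning and $F$ is the affine hull of a nonempty subset of $K_I$, then $\operatorname{vol}_F(K\cap F)\le k!\operatorname{vol}K$. In particular, $k!\operatorname{vol}K\ge1$.*

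*Proof.* (i) Choose vertices $a_0,\dots,a_k$ spanning a simplex of maximal volume. By Cramer's rule, $K\subset a_0+\sum_{i=1}^k[-1,1](a_i-a_0)$.

(ii) After a unimodular affine change of coordinates, $F=R^j\times\{0\}$. There are $k-j$ points of $K_I$ whose last $k-j$ coordinates form a nonsingular integer matrix. The convex hull of these points and $K\cap F$ has volume at least $(j!/k!)\operatorname{vol}_F(K\cap F)$. □

Let $P\subset R^k$ be a spanning rational polytope, and let $g_1,\dots,g_s$ be polynomials of degree at most $d$. We want to cover $P_I$ by polytopes on which every $g_i$ has constant sign (positive, zero or negative). Let $Z$ be the zero set of the product of those $g_i$ which are not identically zero.

The algorithm bisects cubes and encloses each patch of $Z$ in a slab. As soon as the integer points in the slab and the cube lie in a hyperplane, they are passed to a problem of lower dimension.

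**Slab Subdivision Algorithm**

**Step 0.** If $k=0$, output $P$ and stop. If $k=1$, output the points of $P_I\cap Z$, and the convex hull of the part of $P_I$ in each component of $R\setminus Z$, and stop.

**Step 1.** Enclose $P$ in a parallelepiped $\Pi$ by Lemma 3.1(i), and set $L:=\{\Pi\}$. Cubes and widths will refer to coordinates in which $\Pi=[0,1]^k$. Volumes and integer points will refer to the original coordinates.

**Step 2.** Remove a cube $Q$, of side $h$, from $L$ and compute its patches. Each patch $C$ lies in a unique patch $C'$ of the parent cube. For $Q=\Pi$, use one fictitious parent $C'$, which is *active* and has $K(C')=\Pi$.

**Step 3.** Assign a polytope $K(C)\supset C$ to each patch $C$ as follows.

3.1. If $C'$ is inactive, declare $C$ inactive and put $K(C)=K(C')$.

3.2. If $C'$ is active, compute a rational slab $\sigma\supset C$ of width at most $w(C)+h^2$. If $Q\cap\sigma$ is spanning, declare $C$ active and put $K(C)=Q\cap\sigma$.

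3.3. If $C'$ is active but $Q\cap\sigma$ is not spanning, declare $C$ inactive and put $K(C)=Q\cap\sigma\cap K(C')$. If $P\cap K(C)$ has integer points, let $F$ be their affine hull. Apply the algorithm in $F$ to $P\cap K(C)\cap F$ and the restricted polynomials.

**Step 4.** Form the arrangement of the hyperplanes defining $Q$ and its polytopes $K(C)$. For each relatively open cell $R\subset Q$ lying in no $K(C)$, output $P\cap R$. In doing so, write each strict inequality as $a^Tx<b$ with integer data, and replace it by $a^Tx\le b-1$.

**Step 5.** If $Q$ has an active patch, enter its $2^k$ subcubes of side $h/2$ into $L$. If $L$ is empty, stop. Otherwise go to Step 2.

**Theorem 3.1.** *For fixed $k$, the algorithm covers $P_I$ by at most $(2sd)^c(\operatorname{vol}P)^{\theta_k}$ rational polytopes contained in $P$, on each of which every $g_i$ has constant sign. Its running time is at most $\ell^c(\operatorname{vol}P)^{\theta_k}$.*

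*Proof.* We use induction on $k$. The cases $k\le1$ are clear. Let $k\ge2$ and $v=\operatorname{vol}\Pi$, and let $B$ denote quantities bounded by $(2sd)^c$.

(i) *Correctness.* A cube with an active patch satisfies $k!\,vh^k\ge1$ by Lemma 3.1(ii). So the subdivision is finite. In Step 3.3 we have $\dim F<k$ and the new polytope is spanning in $F$, so the induction hypothesis applies.

A set output in Step 4 is convex and misses $Z$. Hence the signs are constant on it.

Let $x\in P_I$ lie in a processed cube $Q$. If $x$ lies in no $K(C)$ of this cube, it is covered in Step 4. If it lies in $K(C)$ with $C$ inactive, it is covered by the call in Step 3.3 at which this polytope was created. Otherwise $Q$ has an active patch, and $x$ lies in a smaller processed cube. By finiteness, $x$ is eventually covered.

(ii) *Number of polytopes.* Put $\theta=\theta_{k-1}=(k-2)/k$. For an active patch $C$, put $v_C=k!\operatorname{vol}K(C)\ge1$.

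Every $K(C)$ is defined by at most $2k+4$ inequalities. So Step 4 outputs at most $B$ sets per cube. Charge each processed cube other than $\Pi$ to an active patch of its parent cube, and charge $\Pi$ to the fictitious parent. Charge each call in Step 3.3 to $C'$.

Each active patch is then charged with at most $2^k$ cubes and at most $B$ calls. By Lemma 3.1(ii), the polytope in a call charged to $C$ has volume at most $v_C$ in its affine hull. Since $\theta_j\le\theta$ for $j<k$, this call outputs at most $Bv_C^\theta$ sets. The total is therefore at most

$$B\Big(v^\theta+\sum_{C\text{ active}}v_C^\theta\Big), \tag{3.1}$$

where the first term accounts for the fictitious parent.

Denote by $\sum_h$ the sum over the active patches of $h$-cubes. By Lemma 2.2,

$$\sum\nolimits_h v_C\le cvh^{k-1}\sum\nolimits_h\big(w(C)+h^2\big)\le Bvh^2.$$

Since $v_C\ge1$, it follows that

$$\sum\nolimits_h v_C^\theta\le Bvh^2. \tag{3.2}$$

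There are at most $Bh^{1-k}$ terms, so Hölder's inequality also gives

$$\sum\nolimits_h v_C^\theta\le B(h^{1-k})^{1-\theta}(vh^2)^\theta=Bv^\theta h^{-2/k}. \tag{3.3}$$

Let $h_0=v^{-1/(k+1)}$. Use (3.2) for $h<h_0$ and (3.3) for $h\ge h_0$. Both series are geometric, and

$$vh_0^2=v^\theta h_0^{-2/k}=v^{\theta_k}.$$

Hence (3.1) is at most $Bv^{\theta_k}$. Finally, $v\le c\operatorname{vol}P$.

(iii) *Running time.* Every processed cube has $h\ge(k!\,v)^{-1/k}/2$, so its encoding length is at most $\ell^c$. Its patches and their parents are found by (F2).

A slab of least width containing $C$ is specified by a formula in a fixed number of variables. So (F2) gives one with algebraic coefficients. Rounding and slightly widening it gives $\sigma$. This computation uses only $Q$ and the input, so encoding lengths do not accumulate.

The tests in Step 3 use (F1). Thus a cube costs time $\ell^c$ apart from recursive calls, and these have inputs of length at most $\ell^c$. The charging argument in (ii) now bounds the time as well. □

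The covering bound does not require polynomials. It holds for sets definable in an o-minimal expansion of the real field (see van den Dries [1998]). These include sets described by arithmetic operations, real powers, $\exp$, $\log$, and sine and cosine restricted to a fixed bounded interval (van den Dries and Miller [1994]).

**Theorem 3.2.** *For every such definable family of sets $S\subset R^n$ there is a constant $B$ with the following property. For each member $S$ and each spanning rational polytope $P$, the set $P_I$ is covered by at most $B(\operatorname{vol}P)^{\theta_n}$ polytopes, each contained in $S$ or disjoint from $S$.*

*Proof.* Use the same construction, with $Z$ the boundary of $S$. In a recursive call, use the boundary of $S\cap F$ in $F$.

Where $Z$ is a $C^2$ hypersurface, let $\nu$ be its unit normal with first nonzero coordinate positive. Let $Z_0$ consist of the points of $Z$ having no neighbourhood in which $Z$ is such a hypersurface and $\nu$ is continuous. By cell decomposition, $\dim Z\le k-1$ and the closed set $Z_0$ has dimension at most $k-2$.

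Put $W_{i,t}=Z_0\cup\{\nu_i=\pm t\}$, which is closed. As $S$, $t$ and the affine coordinates vary, the sets $Z$ and $W_{i,t}$ range over finitely many definable families. So do their intersections with cubes and affine subspaces. Their numbers of components are therefore uniformly bounded.

With this bound in place of (F2), the proofs of Lemmas 2.1 and 2.2 and parts (i) and (ii) of the preceding proof apply unchanged. A convex set missing $Z$ lies inside $S$ or outside it. □

## 4. General Integer Program

Consider the problem

$$(P)_I\quad\begin{cases}\min&f(x)\\ \text{s.t.}&g_i(x)\le0,\quad i=1,\dots,m,\\&x\in X_I,\end{cases}$$

where $X\subset R^n$ is a box with integral vertices and volume $V>0$. The functions $f,g_i$ are integer polynomials of degree at most $d$. Let $f^*$ be the optimal value, with $f^*=+\infty$ if the problem is infeasible.

**Theorem 4.1.** *For fixed $n$, problem $(P)_I$ can be solved exactly in time $\ell^cV^{(n-1)/(n+1)}$, where $c$ depends only on $n$.*

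*Proof.* Given an integer $t$, apply Theorem 3.1 to $X$ and $f-t,g_1,\dots,g_m$. By (F1), select one integer point from every output polytope that has one. Since the signs are constant on each polytope, a feasible integer point with $f\le t$ exists if and only if a selected point has these properties. As $|f|\le2^{\ell^c}$ on $X$, bisection on $t$ takes at most $\ell^c$ rounds. □

We next measure the work that a method based on continuous bounds must do.

**Definition 4.1.** *A convex certificate for $(P)_I$ is a finite family of convex subsets of $X$ covering $X_I$, none of which contains a real point $x$ with*

$$f(x)\le f^*-1,\qquad g_i(x)\le0,\quad i=1,\dots,m.$$

*It is a box certificate if all its sets are boxes parallel to the axes. The sets may overlap and may have any dimension.*

Consider any Branch-and-Bound method whose subregions are convex sets in the original variables. Suppose that it discards a subregion only by a valid continuous bound, or after evaluating its only integer point, or because it has no integer point. Then the subregions discarded by bounds, together with the evaluated points, form a convex certificate. This remains true if every bound comes from exact global optimization.

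**Theorem 4.2.** *Problem $(P)_I$ has a convex certificate of at most $(2(m+1)d)^cV^{(n-1)/(n+1)}$ polytopes. On each of them, every real point satisfying the constraints even has $f\ge f^*$.*

*Proof.* Let $S=\{x:f(x)<f^*,\ g_i(x)\le0\text{ for all }i\}$. This set contains no point of $X_I$. Theorem 3.1 covers $X_I$ by polytopes, each inside $S$ or disjoint from it. Those containing an integer point are disjoint from $S$ and form the certificate. □

**Remark.** By Theorem 3.2, the same argument gives $O(V^{(n-1)/(n+1)})$ polytopes when $f,g_i$ range over a fixed definable family. No running time is claimed in that case.

## 5. Lower Bounds

Now let $X=[0,N]^n$ and consider the unconstrained problem

$$(UP)_I\quad\begin{cases}\min&f(x)\\ \text{s.t.}&x\in X_I.\end{cases}$$

For fixed degree, Theorem 4.2 gives a convex certificate of size $O(N^{n(n-1)/(n+1)})$. Applying Step 0 on every integer line parallel to one axis gives a box certificate of size $O(N^{n-1})$, with or without constraints.

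Both orders are best possible. The proof exhibits many integer points, no two of which can share a set of the certificate. This device is related to the hiding sets of Kaibel and Weltge [2015].

**Theorem 5.1.** *For every $n\ge2$ there is $c_n>0$ such that, for all large $N$, some quartic $f$ with integer coefficients of $O(\log N)$ bits has both of the following properties.*

(i) *Every convex certificate for $(UP)_I$ has at least $c_nN^{n(n-1)/(n+1)}$ sets.*

(ii) *Every box certificate for $(UP)_I$ has at least $c_nN^{n-1}$ sets.*

*Proof.* Choose an odd prime $p$ with $N/(2n)\le p\le N/n$. Write $x=(y,x_n)$. For $\gamma\in\{0,\dots,p-1\}$, put

$$q(x)=px_n-\|y\|^2-\gamma,\qquad f=(2q-1)^2.$$

Then $f^*\ge1$, while $f=0$ where $q=1/2$. So every set of a certificate misses the surface $q=1/2$.

For $y\in\{0,\dots,p-1\}^{n-1}$, let $r(y)$ be the remainder of $\|y\|^2+\gamma$ modulo $p$, and put

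$$\hat y=\big(y,\lfloor(\|y\|^2+\gamma)/p\rfloor\big)\in X_I.$$

Then $q(\hat y)=-r(y)\le0$. Hence $q<1/2$ throughout any set of a certificate that contains some $\hat y$.

(i) Let $T=\lfloor p^{2/(n+1)}/25\rfloor$, and call $y$ *low* if $r(y)<T$. We have

$$q\Big(\frac{\hat y+\hat y'}2\Big)=\frac{\|y-y'\|^2}4-\frac{r(y)+r(y')}2.$$

So if $y,y'$ are low and $\hat y,\hat y'$ lie in the same set of a certificate, then $\|y-y'\|<2\sqrt T$.

Let $A_\gamma$ be the number of low points. Let $B_\gamma$ be the number of ordered pairs of distinct low points at distance less than $2\sqrt T$. The average of $A_\gamma$ over $\gamma$ is $p^{n-2}T$.

There are at most $(5\sqrt T)^{n-1}$ possible differences $u$ of such pairs, and each is nonzero modulo $p$. For fixed $u$ and uniform $(y,\gamma)$ modulo $p$, the pair

$$\big(\|y\|^2+\gamma,\ \|y+u\|^2+\gamma\big)$$

is uniform modulo $p$. Indeed, the difference of its entries is a nonconstant affine function of $y$, and $\gamma$ is independent of $y$. Thus the average of $B_\gamma$ is at most

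$$(5\sqrt T)^{n-1}p^{n-3}T^2\le\frac1{25}p^{n-2}T.$$

Fix $\gamma$ with $A_\gamma-B_\gamma\ge p^{n-2}T/2$. At least this many low points have no other low point at distance less than $2\sqrt T$. Their points $\hat y$ need different sets. Since $n-2+2/(n+1)=n(n-1)/(n+1)$, this proves (i).

(ii) Take distinct $y,y'\in\{(p+1)/2,\dots,p-1\}^{n-1}$. We may assume that $y_i'<y_i$ for some $i$. Their coordinatewise minimum $z$ satisfies

$$\|z\|^2\le\|y\|^2-(2y_i-1)\le\|y\|^2-p.$$

A box containing $\hat y$ and $\hat y'$ contains $(z,\hat y_n)$, where $q\ge p-r(y)\ge1$. Such a box cannot belong to a certificate. Hence at least $((p-1)/2)^{n-1}$ boxes are needed. □

**Remark.** Part (ii) applies to the algorithm of Zhang, Gao and Zhu [1999], with any inclusion function and any penalty parameter $\mu>0$. In this example $f+\mu\sum_i\sin^2\pi x_i$ is positive everywhere. So every box deleted by comparison with the incumbent misses $q=1/2$, and every other discarded box has at most one integer point. The algorithm must therefore generate at least $c_nN^{n-1}$ boxes.

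## 6. High-Dimensional Case

Theorem 5.1 restricts methods that use convex subregions. In this section we pass that limit by allowing subregions of bounded degree. Call a set *$D$-simple* if it is defined by a Boolean combination of sign conditions on at most $D$ integer polynomials of degree at most $D$.

We need two more published results.

**(F3)** Fix $M,e,b\ge1$. Let $Y\subset[0,1]^M$ be a semialgebraic set of dimension at most $e$, defined by polynomials whose degrees sum to at most $\beta$. Then $Y$ is covered by the images of at most $(2\beta)^c$ maps $(0,1)^e\to Y$ of class $C^b$, whose derivatives up to order $b$ are bounded by $c$. This is Theorem 1 of Binyamini and Novikov [2019], applied to each realizable sign condition.

**(F4)** Given $w\in\mathbb Q^M$ and a positive integer $H$, one can compute in polynomial time $\bar w\in\mathbb Z^M$ with $\|\bar w\|_\infty\le2^{4M^3}H^{M(M+2)}$, such that $w^Tz$ and $\bar w^Tz$ have the same sign for all integer vectors $z$ with $\|z\|_1<H$ (Frank and Tardos [1987]).

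**Lemma 6.1.** *Fix $M,e,b\ge1$ with $b^e\le M/2$. Let $Y$ be as in (F3), with rational data, and let $r\ge2$ be an integer. In time polynomial in $r$ and the encoding length of $Y$, one can cover $Y$ by at most $(2\beta)^cr^e\log r$ parallelepipeds. Each has positive volume at most $cr^{-bM/2}$ and vertices in $r^{-b}\mathbb Z^M\cap[-c,c]^M$.*

*Proof.* Put $\delta=r^{-b}$ and divide $[0,1]^M$ into closed cubes of side $\delta$. By (F2), compute the family $\mathcal U$ of those meeting $Y$.

We first show that a small cover of $\mathcal U$ exists. Divide the domain of each map in (F3) into $r^e$ cubes of side $1/r$. On one such cube, the map is within $c\delta$ of a Taylor polynomial of degree $b-1$. This polynomial has at most $b^e\le M/2$ terms. So the image is within $c\delta$ of an affine subspace of dimension at most $M/2$.

The convex hull of the $\delta$-cubes meeting this image thus has volume at most $c\delta^{M/2}$. By Lemma 3.1(i), it lies in a parallelepiped of the stated kind. Hence there are at most $(2\beta)^cr^e$ such parallelepipeds with each member of $\mathcal U$ contained in one of them.

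There are only $r^c$ parallelepipeds of the stated kind, and we can list them all. The greedy set covering algorithm then finds a cover within the factor $1+\log\delta^{-M}\le c\log r$ of the smallest one (Lovász [1975]). The maps in (F3) need not be computed. □

**Theorem 6.1.** *Fix $j\ge1$ and $\varepsilon>0$. There is a constant $D=D(j,\varepsilon)$ with the following property. Given $X=[0,N]^j$ with $N\ge2$ and polynomials $g_1,\dots,g_s$ of any degree, one can compute in time $\ell^cN^\varepsilon$ a cover of $X_I$ by $D$-simple sets $R$, each of encoding length at most $\ell^c$, such that every $g_i$ has constant sign on each $R\cap X_I$.*

*Proof.* We use induction on $j$. For $j=1$, use Step 0 of Section 3. Let $j\ge2$, and let $Z$ be the zero set in $X$ of the product of the nonzero $g_i$.

For a positive integer $a$, put

$$M=\binom{a+j}{j}-1,\qquad e=j-1,\qquad b=\lfloor(M/2)^{1/e}\rfloor.$$

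As $a$ grows, $b$ has the order $a^{j/(j-1)}$. So we can fix $a$ with $4aj/b\le\varepsilon/2$.

Let $\psi:R^j\to R^M$ list the nonconstant monomials of degree at most $a$. It is injective and maps integer points to integer points. The set $\psi(Z)$ has dimension at most $e$, and $\psi(X)\subset\Pi_0=[0,N^a]^M$.

We build a tree of parallelepipeds with root $\Pi_0$. At a node $\Pi$, use affine coordinates in which $\Pi$ is the unit cube, and apply Lemma 6.1 to $\psi(Z)\cap\Pi$. The resulting parallelepipeds are the children of $\Pi$.

The number $\beta$ is at most $\ell^c$ at every node. Taking $r$ to be a sufficiently large fixed power of $\ell$, we obtain at most $r^j$ children, each of volume at most $r^{-bM/4}\operatorname{vol}\Pi$.

Stop at the least depth $t$ with $N^{aM}r^{-tbM/4}<1/M!$. The number of nodes is at most

$$2r^{jt}\le2r^j\big(M!\,N^{aM}\big)^{4j/(bM)}\le\ell^cN^{\varepsilon/2}. \tag{6.1}$$

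Each node is obtained from the root by at most $t\le c\log N$ affine maps with entries in $r^{-b}\mathbb Z\cap[-c,c]$. So its encoding length is at most $\ell^c$.

For $x\in X_I$, follow $\psi(x)$ down the tree. Either it lies in a node of depth less than $t$ and in none of its children, or it lies in a node of depth $t$. We cover the two kinds of points separately.

(i) *Let $\Pi$ have depth less than $t$.* The part of $\Pi$ outside its children misses $\psi(Z)$. Triangulating the arrangement of their facet hyperplanes splits this part into at most $\ell^c$ relatively open rational simplices $\Delta$.

Each set $X\cap\psi^{-1}(\Delta)$ is defined by a bounded number of polynomials of degree at most $a$. By (F2), its components are $D$-simple for a constant $D$. They are connected and miss $Z$, so all signs are constant on each. Output these components.

(ii) *Let $\Pi$ have depth $t$.* By Lemma 3.1(ii), its integer points lie in a hyperplane, which (F1) finds. This gives a nonconstant integer polynomial $A$ of degree at most $a$ which vanishes at every integer $x$ with $\psi(x)\in\Pi$.

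Choose $u\in\{0,\dots,a\}^{j-1}$ such that the leading homogeneous part of $A$ is nonzero at $(u,1)$. Define

$$\pi(x)=\big(x_i+u_i(N-x_j)\big)_{i<j}.$$

This map sends $X_I$ to integer points of $[0,(a+1)N]^{j-1}$. Its fibres are lines of direction $(u,1)$, so each contains at most $a$ zeros of $A$.

For $1\le\kappa\le a$, let $\Gamma_\kappa$ consist of the real zeros of $A$ that are the $\kappa$-th on their fibre, in increasing order of $x_j$. By (F2), each $\Gamma_\kappa$ is defined by a bounded number of polynomials of bounded degree. The map $\pi$ is injective on it.

By quantifier elimination, describe all the sets

$$\pi(\Gamma_\kappa\cap\{g_i>0\}),\qquad\pi(\Gamma_\kappa\cap\{g_i<0\}). \tag{6.2}$$

This uses polynomials in $j-1$ variables of total encoding length at most $\ell^c$. Apply the induction hypothesis to these polynomials, with $(a+1)N$ and $\varepsilon/2$. For each resulting set $R'$ and each $\kappa$, output $\Gamma_\kappa\cap\pi^{-1}(R')$. These sets are $D$-simple after enlarging the constant $D$.

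If two points of $X_I$ lie in the same output set, their images under $\pi$ belong to the same sets (6.2). Since $\pi$ is injective on $\Gamma_\kappa$, every $g_i$ has the same sign at the two points.

Case (i) takes time $\ell^c$ per node, and case (ii) takes time $\ell^cN^{\varepsilon/2}$ per node. Together with (6.1), this proves the theorem. □

**Theorem 6.2.** *For every positive integer $k$ there is $n_0(k)$ with the following property. For each fixed $n\ge n_0(k)$, problem $(P)_I$ with $X=[0,N]^n$ can be solved exactly in time $\ell^cN^{n-k}$ on a deterministic random access machine. Neither $n_0$ nor $c$ depends on the degree or the number of constraints.*

*Proof.* We may assume that $N\ge2$. Put $j=k+1$ and $D=D(j,1)$.

At a point of $\{0,\dots,N\}^j$, the vector of monomials of degree at most $D$ has 1-norm at most $\binom{D+j}{j}N^D$. Apply (F4) to the coefficient vector of each polynomial defining a $D$-simple set in $R^j$. This gives a *reduced description* with the same points in $\{0,\dots,N\}^j$. Its coefficients are bounded by a power of $N$ whose exponent depends only on $k$.

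The Boolean combination can be stored as a truth table of bounded size. Hence there are at most $N^E$ reduced descriptions, for an integer $E=E(k)$. By enumeration, build a table giving for each of them one of its points in $\{0,\dots,N\}^j$, or recording that there is none. This takes time $\ell^cN^{E+j}$. Put $n_0=E+j+k$.

Let an integer threshold $t$ be given. For each of the $(N+1)^{n-j}$ values of the first $n-j$ variables, substitute them in $f-t,g_1,\dots,g_m$. Apply Theorem 6.1 with $\varepsilon=1$ to the remaining $j$ variables. Reduce each output set and look it up in the table. If the table supplies a point, test there the constraints and the inequality $f\le t$.

The signs are constant on the points of $\{0,\dots,N\}^j$ in each output set. So this finds a feasible integer point with $f\le t$ whenever one exists. The total time is at most

$$\ell^c\big(N^{E+j}+N^{n-j+1}\big)\le\ell^cN^{n-k}.$$

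Bisection on $t$ completes the proof. □

**Remark.** With $k=2$ and $n\ge n_0(2)$, the problems of Theorem 5.1 are solved in asymptotically less time than it takes to write down any convex certificate for them. If the degree and the number of constraints were fixed before $n$, the table alone would give such a saving. Theorem 6.1 is what makes one threshold serve for all polynomial programs. This threshold is very large, and we do not determine the best exponent for unrestricted algorithms.

## References

[1] G.E. Andrews, A lower bound for the volume of strictly convex bodies with many boundary lattice points, *Trans. Amer. Math. Soc.*, **106** (1963), 270–279.

[2] C. Ari, A. Del Pia, R. Hildebrand, Cubic integer programming: unboundedness and the size of optimal solutions, arXiv:2612.15838, 2026.

[3] C. Ari, R. Hildebrand, Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization, arXiv:2609.17889, 2026.

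[4] V.L. Arlazarov, E.A. Dinic, M.A. Kronrod, I.A. Faradzev, On economical construction of the transitive closure of a directed graph, *Soviet Math. Dokl.*, **11** (1970), 1209–1210.

[5] I. Bárány, D.G. Larman, The convex hull of the integer points in a large ball, *Math. Ann.*, **312** (1998), 167–181.

[6] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

[7] G. Binyamini, D. Novikov, Complex cellular structures, *Ann. of Math.*, **190** (2019), 145–248.

[8] E. Bombieri, J. Pila, The number of integral points on arcs and ovals, *Duke Math. J.*, **59** (1989), 337–357.

[9] J.A. De Loera, R. Hemmecke, M. Köppe, R. Weismantel, Integer polynomial optimization in fixed dimension, *Math. Oper. Res.*, **31** (2006), 147–153.

[10] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[11] L. van den Dries, C. Miller, On the real exponential field with restricted analytic functions, *Israel J. Math.*, **85** (1994), 19–56.

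[12] N.D. Elkies, Rational points near curves and small nonzero $|x^3-y^2|$ via lattice reduction, *Lecture Notes in Comput. Sci.*, **1838** (2000), 33–63.

[13] A. Frank, É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, *Combinatorica*, **7** (1987), 49–65.

[14] R.G. Jeroslow, There cannot be any algorithm for integer programming with quadratic constraints, *Oper. Res.*, **21** (1973), 221–224.

[15] V. Kaibel, S. Weltge, Lower bounds on the sizes of integer programs without additional variables, *Math. Program.*, **154** (2015), 407–425.

[16] L. Khachiyan, L. Porkolab, Integer optimization on convex semialgebraic sets, *Discrete Comput. Geom.*, **23** (2000), 207–224.

[17] R.S. Lehman, Factoring large integers, *Math. Comp.*, **28** (1974), 637–646.

[18] H.W. Lenstra, Integer programming with a fixed number of variables, *Math. Oper. Res.*, **8** (1983), 538–548.

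[19] L. Lovász, On the ratio of optimal integral and fractional covers, *Discrete Math.*, **13** (1975), 383–390.

[20] J. Pila, A.J. Wilkie, The rational points of a definable set, *Duke Math. J.*, **133** (2006), 591–616.

[21] Y. Yomdin, G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Math. 1834, Springer, 2004.

[22] L.-S. Zhang, F. Gao, W.-X. Zhu, Nonlinear integer programming and global optimization, *J. Comput. Math.*, **17** : 2 (1999), 179–190.
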